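# Linear Delay Compensation in Nonlinear ARZ Traffic: Local Stability and the Exact Exponent of Speed-Gradient Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Mo and Krstic compensate a delay in the time-gap control of Aw-Rascle-Zhang (ARZ) traffic with a predictor built on the linearized model. We ask whether the linearization describes the response of the nonlinear closed loop to small disturbances. We allow any gain $k>0$, any delay $D>0$ and any road length $L$ that meets their length assumption. The data are compatible and small in the Lipschitz norm, and the law is evaluated on speed and flow deviations, which keeps the command continuous. We prove that the nonlinear loop is locally exponentially stable. However, its small-signal gain from the data to the speed gradient lies between two constant multiples of $e^{\sigma L/c_4}$, whereas the linearized gain is bounded in $L$. Here $c_4$ is the upstream wave speed, and $\sigma>0$ solves an explicit equation involving only $k$ and $D$. The largest ball of data on which the speed gradient stays below a small fixed level has radius $\exp(-\sigma L/c_4+O(\log L))$ as $L\to\infty$. Prediction with the nonlinear model removes the exponential factor.

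**Index Terms.** Predictor feedback, in-domain input delay, quasilinear hyperbolic PDE, traffic flow, adaptive cruise control (ACC).

## I. Introduction

Stop-and-go waves make drivers brake and accelerate repeatedly. In a macroscopic model the acceleration is governed by the speed gradient, so a traffic controller should keep this gradient from growing as a wave travels upstream.

For the ARZ model [3], [4], Bekiaris-Liberis and Delis [2] use the time gap of ACC vehicles as an in-domain input. They prove that the linearized closed loop is stable in $C^1$ and attenuates the speed gradient in the upstream direction. Qi, Mo and Krstic [1] add an input delay and derive an explicit predictor that restores the same linear dynamics. They prove $L_2$ stability for the linearized plant and test the controller on the nonlinear plant by simulation.

Later designs for hyperbolic plants cover unknown delays [5] and combined boundary and distributed delays [6]. Nonlinear predictors are available for ODEs [7] and for boundary control of quasilinear systems [8]. A linear boundary backstepping law is also known to stabilize a quasilinear $2\times2$ system locally in $H^2$ [9]. We know of no nonlinear analysis of the compensator of [1].

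This compensator acts at $x$ on the speed measured $D$ seconds earlier at $x+c_4D$. It therefore relies on the wave moving at the nominal speed $c_4$. In the nonlinear model, a disturbance of amplitude $\mu$ displaces the wave by a distance of order $\mu D$. For ripples of that wavelength the correction can have the wrong sign, however small $\mu$ is. We determine the cost of this effect for compatible Lipschitz data, in the setting of Section II.

- Theorem 1 gives exponential stability for data of size $\varepsilon\le cL^{-2}e^{-\sigma L/c_4}$, with speed gradient at most $C\varepsilon e^{\sigma L/c_4}$.
- Theorem 2 shows that this gain is attained up to a constant. Data of size $Ce^{-\sigma L/c_4}$ can produce a speed gradient of order one.
- Proposition 1 shows that a nonlinear predictor has a speed-gradient gain bounded in $L$, for data of size $\varepsilon\le cL^{-2}$.

The closest earlier phenomenon is due to Coron and Nguyen [10]. They show that boundary conditions which stabilize a quasilinear system in $H^2$ need not stabilize it in $C^1$. We borrow their idea that state-dependent speeds can destroy the cancellations of the linear system. In the present problem stability survives, and the failure appears in the gain, whose growth rate we compute exactly. The lower bound also uses the scaling of weakly nonlinear geometric optics [11] and a bootstrap in the style of Guo and Strauss [12].

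Section II states the model, and Section III describes the controller and defines $\sigma$. Section IV proves stability and Section V proves sharpness. Section VI evaluates the exponent for the parameters of [1], and Section VII concludes.

**Notation.** We write $\|\varphi\|_0=\operatorname{ess\,sup}|\varphi|$ and $\|\varphi\|_1=\|\varphi\|_0+\|\nabla\varphi\|_0$. Convolution on $[0,\infty)$ is denoted by $*$. Relations involving derivatives of Lipschitz functions hold almost everywhere. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ may depend on $k$, $D$ and the traffic parameters, but not on $L$ or the data.

## II. Model Description

### A. The nonlinear model

Let $s=1/\breve\rho$ be the spacing and $\breve v$ the speed. Let $a=1/\breve h_{\rm mix}(\breve h_{\rm acc}(x,t-D))$ be the reciprocal of the mixed time gap in force at time $t$. On $0\le x\le L$, the model of [1] reads
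$$
\begin{gathered}
s_t+\breve v s_x=s\breve v_x,\qquad \breve v_t+\lambda\breve v_x=f,\\
\breve v(0,t)=q\,s(0,t),\qquad \breve v_t(L,t)=f(L,t),
\end{gathered}\tag{1}
$$
where $\lambda=\breve v-as$ and $f=(a(s-l)-\breve v)/\tau$. The constants $q,l,\tau>0$ are the inflow, the vehicle length and the relaxation time.

The equilibrium satisfies $\bar v=q\bar s=\bar a(\bar s-l)>0$. Its wave speeds are $c_1=\bar v$ downstream and $c_4=\bar al$ upstream. We keep the length condition of [1] throughout.

**Assumption 1.** $L>L_0:=(c_1+c_4)D$.

The derivatives along the nominal and the true characteristics are
$$
\partial_+=\partial_t+c_1\partial_x,\quad \partial_-=\partial_t-c_4\partial_x,\quad d_+=\partial_t+\breve v\partial_x,\quad d_-=\partial_t+\lambda\partial_x .
$$

### B. Error variables

Set
$$
v=\breve v-\bar v,\qquad w=\frac{\bar a\bar s^2(\breve\rho\breve v-q)-c_4v}{c_1},\qquad U=-c_6\big(\breve h_{\rm acc}(x,t-D)-\bar h_{\rm acc}\big),\tag{2}
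$$
and write $X=(w,v)$ and $\Phi=(w,v,U)$. The input coefficient $c_6$ of [1] is positive when the share of ACC vehicles is positive, which we assume. Then $a$ is a smooth function of $U$, with $a=\bar a+\tau U/(\bar s-l)+O(U^2)$.

We work in a fixed small ball $|\Phi|\le\delta_*$ on which (2) is a change of coordinates, $\breve v\ge c_1/2$ and $\lambda\le-c_4/2$. Up to smooth remainders of order $|\Phi|^2$,
$$
w= v-\bar a(s-\bar s),\qquad f= U-\frac w\tau,\qquad \lambda+c_4= w-\tau\Big(1+\frac{c_4}{c_1}\Big)U.\tag{3}
$$
Hence (1) becomes
$$
\begin{gathered}
\partial_+w=U-w/\tau+R_1,\qquad \partial_-v=U-w/\tau+R_2,\\
(c_1w+c_4v)(0,t)=0,\qquad v_t(L,t)=(U-w/\tau)(L,t)+R_3,
\end{gathered}\tag{4}
$$
where
$$
|R_1|+|R_2|\le C|\Phi|(|\Phi|+|X_x|),\qquad |R_3|\le C|\Phi(L,t)|^2.\tag{5}
$$

The *linear model* is (4) with $R=0$. It is the linearized plant of [1], whose variable $z$ equals $e^{x/(c_1\tau)}\bar\rho^2w/\bar a$.

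On a time interval $[t_0,t]$ of length at most $2D$, integration along characteristics and Gronwall's inequality give
$$
\|X(t)\|_0\le C\|X(t_0)\|_0+C\int_{t_0}^t(\|U\|_0+\|R\|_0)\,dt',\tag{6}
$$
$$
\|X(t)\|_1\le C\Big(\|X(t_0)\|_1+\sup|U|+\int_{t_0}^t\|U_x\|_0\,dt'\Big)\quad\text{if }R=0.\tag{7}
$$

We also need exact equations for the gradients. Put $\zeta=v_x-as_x$, so that $\zeta=w_x+O(|\Phi||\Phi_x|)$. Appendix A shows that Lipschitz solutions of (1) satisfy
$$
d_-v_x=f_x-\lambda_xv_x,\qquad v_x(L,t)=0,\tag{8}
$$
$$
d_+\zeta=f_x-\lambda_xv_x-s_x\,d_+a,\qquad |\zeta|\le C(|v_x|+|\Phi|)\ \text{ at }x=0.\tag{9}
$$
The acceleration of a vehicle is $d_+\breve v=asv_x+f$. At small amplitude it is close to $(c_1+c_4)v_x$.

## III. Predictor Feedback and the Amplification Exponent

### A. The delay compensator

For $t\ge D$, let $(W^t,V^t)$ solve the linear model on $[t-D,t]$, with input $U$ and initial state $X(\cdot,t-D)$. The predicted state is $\hat X(x,t)=(\hat w,\hat v)(x,t)=(W^t,V^t)(x,t)$, and the control law is
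$$
U=\hat w/\tau-k\hat v,\qquad t\ge D.\tag{10}
$$

This is the compensator of [1]. Indeed, the transformed actuator state there is $-(U-w/\tau+kv)/c_6$ evaluated along the linear prediction, and the three-branch control formula sets its final value to zero.

On the linear model, (10) produces for $t\ge D$ the target system
$$
\partial_+w=\partial_-v=-kv,\qquad (c_1w+c_4v)(0,t)=0,\qquad v_t(L,t)=-kv(L,t).\tag{11}
$$

**Remark 1.** In (2) we compute $w$ from the flow, while [1] computes $z$ from the density. The two choices have the same linearization. With the density, the inlet relation in (4) holds only up to a quadratic term, and the command then jumps at $x=c_1D$. Using the flow removes this jump.

The data $\Phi_0$ consist of a Lipschitz state $X_0$ on $[0,L]$ and a Lipschitz input $U_0$ on $[0,L]\times[0,D]$. We set $\|\Phi_0\|_j=\max(\|X_0\|_j,\|U_0\|_j)$. The data are *compatible* if $X_0$ satisfies the inlet relation and $U_0$ satisfies (10) at $t=D$. A *solution* is a Lipschitz function $\Phi$ with these data that satisfies $|\Phi|\le\delta_*$, (1) and (10).

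For the linear model, (7) and (11) give $|v_x|\le Ce^{-kt}\|\Phi_0\|_1$. The linearized gain is therefore bounded in $L$.

**Lemma 1.** *For all $T,N>0$ there are $\nu>0$ and $K\ge1$, independent of $L$, with the following property. Compatible data with $\|\Phi_0\|_1\le N$ and $\|\Phi_0\|_0\le\nu$ generate a unique solution on $[0,T]$, and $\|\Phi\|_j\le K\|\Phi_0\|_j$ for $j=0,1$.*

*Moreover, let $b\ge c_4$ bound $|\lambda|$ for two solutions. If their data agree on $\{x+bt\le y\}$, where $y<L$, then the solutions and their predictions agree on this set.*

The proof is in Appendix B. The next lemma bounds each variable's derivative in its own characteristic direction by the amplitude.

**Lemma 2.** *Let a solution satisfy $\|\Phi\|_0\le A$ and $\|\Phi\|_1\le G$ on $[t-D,t]$. On that interval,*
$$
|X-(W^t,V^t)|\le CAG,\qquad |W^t|+|V^t|+|\partial_+W^t|+|\partial_-V^t|\le CA.\tag{12}
$$
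*At time $t$ we have $|\nabla\hat X|\le CG$ and*
$$
|\partial_+w|+|\partial_+\hat w|+|\partial_-v|+|\partial_-\hat v|\le CA(1+G).\tag{13}
$$

*Proof.* The difference $X-(W^t,V^t)$ solves (4) with zero input and zero initial state. Thus (12) follows from (5), (6) and the linear equations. The bounds on $\partial_+w$ and $\partial_-v$ follow from (4).

For the same reason, the predictions started at $t-D$ and at $t-D+h$ differ by $O(hAG)$ at the later starting time. By (6), they differ by $O(hAG)$ up to time $t+h$. Each of them solves the linear model, so $\partial_+\hat w$ and $\partial_-\hat v$ both equal $U-\hat w/\tau+O(AG)$. This proves (13). Combining it with (7) bounds $\nabla\hat X$. ∎

### B. The exponent

Let $g$ solve
$$
g'(t)=-kg(t)+kg(t-D)\quad(t>0),\qquad g(0)=1,\qquad g(t)=0\quad(t<0).\tag{14}
$$
Let $m$ be the measure that consists of a unit mass at $r=D$ and the density $g'(r-D)$ on $r>D$. It is finite by Lemma 3(i). Define $\sigma$ as the positive root of
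$$
\boxed{\ \sigma=k\int e^{-\sigma r}|m|(dr)=ke^{-\sigma D}\Big(1+\int_0^\infty e^{-\sigma r}|g'(r)|\,dr\Big).\ }\tag{15}
$$
The right side is positive and decreasing in $\sigma$, so the root exists and is unique.

**Lemma 3.**

*(i) We have $g'\in L^1\cap L^\infty(0,\infty)$. The solution of $\varphi(t)+k\int_0^{\min(t,D)}\varphi(t-r)\,dr=\psi(t)$ is $\varphi=\psi+g'*\psi$.*

*(ii) Let $b,\pi_0\ge0$, and let $\pi,F\ge0$ be locally bounded. Suppose that*
$$
\pi(t)\le\pi_0+\int_0^t\big[(1+b)k\,|m|*\pi+b\pi+F\big]\,dr .
$$
*Then $\pi(t)\le\pi_0e^{\sigma_bt}+\int_0^te^{\sigma_b(t-r)}F(r)\,dr$, where $\sigma_b=\sigma+b(1+\sigma)$.*

*(iii) The solution of $M'=k|m|*M$ with $M(0)=1$ satisfies $M(t)\ge ce^{\sigma t}$.*

*Proof.* (i) By (14), $g'+k\mathbf 1_{[0,D]}*g'=-k\mathbf 1_{[0,D]}$. This is the resolvent identity, and it gives the formula for $\varphi$.

By the Paley-Wiener theorem [13, Ch. 2], an integrable kernel has an integrable resolvent if one plus its Laplace transform has no zero in $\operatorname{Re}z\ge0$. Here that function is $1+k(1-e^{-zD})/z$. A zero would satisfy $|z+k|\le k$, which forces $z=0$, where the value is $1+kD$. Hence $g'\in L^1$. It follows that $g$ is bounded, and so is $g'$.

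(ii) The claimed bound $Z$ satisfies $Z'=\sigma_bZ+F$ and $Z(t-r)\le e^{-\sigma r}Z(t)$. By (15), $k|m|*Z\le\sigma Z$. Thus $Z$ is a supersolution of a Volterra inequality with positive kernel, and $\pi\le Z$.

(iii) Put $M=0$ for $t<0$. By (15), the quantity
$$
e^{-\sigma t}M(t)+k\int e^{-\sigma r}\int_{t-r}^te^{-\sigma u}M(u)\,du\,|m|(dr)
$$
has zero derivative for $t>0$, so it equals $1$. Since $M$ is nondecreasing, the quantity is at most $(k/\sigma)\,|m|([0,\infty))\,e^{-\sigma t}M(t)$. ∎

## IV. Stability Analysis

Put $\gamma=kL_0/(2L)$, so that $\gamma\le k/2$ and $\gamma L$ is constant.

**Theorem 1.** *There are $c,C>0$ such that the following holds for every $L>L_0$. Compatible data with $\varepsilon:=\|\Phi_0\|_1\le cL^{-2}e^{-\sigma L/c_4}$ generate a unique global solution of (1), (10), and*
$$
|\Phi(x,t)|\le C\varepsilon e^{-\gamma t},\tag{16}
$$
$$
|v_x(x,t)|\le C\varepsilon\,e^{\sigma(L-x)/c_4}e^{-\gamma t},\tag{17}
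$$
$$
|\nabla\Phi(x,t)|\le CL\varepsilon\,e^{\sigma L/c_4}e^{-\gamma t}.\tag{18}
$$

We first prove (16)–(18) for a solution on $[0,T]$, $T\ge2D$, that satisfies
$$
\|\Phi\|_1\le G:=G_0/L\le1,\tag{19}
$$
where $G_0$ is a small constant. We then remove this hypothesis. By Lemmas 1 and 2, $\Phi$, $\hat X$ and their first derivatives are $O(\varepsilon)$ up to time $2D$.

### A. The amplitude

Let $A=\sup e^{\gamma t}|\Phi|$. By (5), (10) and (12), for $t\ge D$ the state satisfies (11) with errors $O(GAe^{-\gamma t})$ in the three differential equations. Integrating the equation for $v$ along its characteristic, and along the outlet, gives
$$
|v|\le C\varepsilon e^{-kt}+CGAe^{-\gamma t}.
$$
A backward characteristic of $w$ reaches the inlet or the time $D$ within a time $L/c_1$. Since $\gamma L$ is constant, we get $e^{\gamma t}|w|\le C\varepsilon+CLGA$.

By (10) and (12), $U$ obeys the same bound. Thus $A\le C\varepsilon+CG_0A$, which proves (16) for small $G_0$. All the terms in (12) and (13) are now $O(\varepsilon e^{-\gamma t})$.

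### B. The speed gradient

Let $t\ge2D$, $0\le h\le D$ and $t'=t-D+h$. With $\xi(r)=\min(x+c_4r,L)$, the linear model gives
$$
V^t(x,t')=v(\xi(h),t-D)+\int_0^h\Big(\frac{\hat w-W^t}\tau-k\hat v\Big)(\xi(r),t'-r)\,dr.\tag{20}
$$
We differentiate in $x$, extending all $x$-derivatives by zero for $x>L$.

For $\varphi=\hat w-W^t$, use the identity $(c_1+c_4)\varphi_x=\partial_+\varphi-\partial_-\varphi$. The first term is $O(\varepsilon e^{-\gamma t})$ by Lemma 2. The second integrates to endpoint values of $\varphi$, which have the same size. Hence
$$
V^t_x(x,t')=v_x(x+c_4h,t-D)-k\int_0^h\hat v_x(x+c_4r,t'-r)\,dr+O(\varepsilon e^{-\gamma t}).\tag{21}
$$

Put $y=(L-x)/c_4$ and $\omega=e^{\gamma(t-y)}$. This weight is comparable to $e^{\gamma t}$ and is constant on the lines $x+c_4t=\text{const}$. Let $\pi(y)$ be the essential supremum of $\omega|v_x|$ over $[L-c_4y,L]\times[0,T]$.

For $h=D$, (21) is the Volterra equation of Lemma 3(i) for $\hat v_x\mathbf 1_{t\ge2D}$ along each such line. Values of $\hat v_x$ before time $2D$ enter only when $t\le3D$, and we absorb them in the error. Solving this equation gives
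$$
\omega|\hat v_x|\le(|m|*\pi)(y)+C\varepsilon.\tag{22}
$$

Next put $\phi=(\hat w-w)/\tau$. By (3), (10) and (16),
$$
f_x=\phi_x-k\hat v_x+O(\varepsilon e^{-\gamma t}).\tag{23}
$$
By Lemma 2,
$$
d_-\phi=\partial_+\phi+(\lambda-c_1)\phi_x=-(c_1+c_4)\phi_x+O(\varepsilon e^{-\gamma t}).
$$
The term $\phi_x$ therefore cancels when we rewrite (8) for the corrected gradient $p=v_x+\phi/(c_1+c_4)$:
$$
d_-p=-k\hat v_x+O(G|v_x|)+O(\varepsilon e^{-\gamma t}).\tag{24}
$$

Along a true characteristic, $d_-y=1+O(G)$ and $d_-\omega=O(G)\omega$. We integrate (24) from the outlet or from time $2D$, where $\omega p=O(\varepsilon)$. By (22),
$$
\pi(y)\le C\varepsilon+\int_0^y\big[(1+CG)k\,|m|*\pi+CG\pi+C\varepsilon\big]\,dy'.
$$
Lemma 3(ii) gives $\pi(y)\le C\varepsilon e^{(\sigma+CG)y}$. Since $Gy\le G_0/c_4$, this proves (17).

Set $\Pi=\varepsilon e^{\sigma L/c_4}$. By (21) and (22), $\hat v_x$ and $\nabla V^t$ are also $O(\Pi e^{-\gamma t})$.

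### C. The remaining derivatives

Let $B=\operatorname{ess\,sup}e^{\gamma t}|\nabla\Phi|$ and $\omega_+=e^{\gamma(t-x/c_1)}$. Let $n(x)$ and $\hat n(x)$ be the essential suprema of $\omega_+|w_x|$ and $\omega_+|\hat w_x|$ over $[0,x]\times[D,T]$. Set $n(x)=0$ for $x\le0$.

By (9) and (23), for $t\ge2D$,
$$
d_+(\omega_+\zeta)=\frac{\omega_+\hat w_x-\omega_+\zeta}\tau+O(\Pi+GB).
$$
At the inlet and at time $2D$, $\omega_+\zeta=O(\Pi)$. Integration along vehicle paths yields
$$
n(x)\le\hat n(x)+C(\Pi+GB).\tag{25}
$$

For $x>c_1D$, the prediction is
$$
\hat w(x,t)=e^{-D/\tau}w(x-c_1D,t-D)+\int_0^De^{-r/\tau}U(x-c_1r,t-r)\,dr.
$$
For $x<c_1D$, the integral stops at $r=x/c_1$, and the first term is replaced by $-(c_4/c_1)e^{-x/(c_1\tau)}V^t(0,t-x/c_1)$. This term and the moving endpoint contribute $O(\Pi e^{-\gamma t})$ to $\hat w_x$.

Since $U_x=\hat w_x/\tau+O(\Pi e^{-\gamma t})$, both cases give
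$$
\hat n(x)\le e^{-D/\tau}n(x-c_1D)+(1-e^{-D/\tau})\,\hat n(x)+C\Pi .
$$
Thus $\hat n(x)\le n(x-c_1D)+C\Pi$. Iterating this with (25) gives $n(L)+\hat n(L)\le CL(\Pi+GB)$.

The time derivatives are controlled through (13). We obtain $B\le CL\Pi+CG_0B$, which proves (18) for small $G_0$.

### D. Continuation

Take $K$ and $\nu$ from Lemma 1 with $T=2D$ and $N=1$. Decrease $G_0$ so that $G\le\nu$. For small $c$ we have $\|\Phi\|_1\le G/K$ on $[0,2D]$.

Suppose this bound holds on $[0,jD]$. Restarting at time $(j-1)D$, Lemma 1 extends the solution to time $(j+1)D$, and (19) holds there. Then (16) and (18) give
$$
\|\Phi\|_1\le CL\varepsilon e^{\sigma L/c_4}\le Cc/L\le G/K
$$
on $[0,(j+1)D]$, provided $c$ is small. Induction proves Theorem 1. ∎

### E. Comparison with a nonlinear predictor

Suppose instead that the prediction is computed from (1), in the manner of [7]. It is then exact, so $U=w/\tau-kv$ for $t\ge D$. Compatibility at $t=D$ now refers to this law.

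**Proposition 1.** *With the nonlinear predictor and $L>L_0$, compatible data with $\varepsilon=\|\Phi_0\|_1\le cL^{-2}$ generate a global Lipschitz solution. It satisfies $|\Phi|+|v_x|\le C\varepsilon e^{-\gamma t}$ and $|\nabla\Phi|\le CL\varepsilon e^{-\gamma t}$.*

*Proof.* Appendix B gives the solution up to time $D$. After that, $a$ is a smooth function of $(s,\breve v)$. Choose $I(s,\breve v)$ near the equilibrium with $I_s+aI_{\breve v}=0$ and $I_{\breve v}\ne0$. The system becomes $d_-\breve v=f$, $d_+I=I_{\breve v}f$, which is diagonal. For small data, the iteration of Appendix B solves it over a time $D$, and the Lipschitz norm grows by at most a fixed factor.

Under (19), Subsection A applies with $\hat X=X$. Since $\phi=0$, equations (8) and (23) give
$$
d_-v_x=-(k+O(G))v_x+O(\varepsilon e^{-\gamma t}).
$$
Hence $|v_x|\le C\varepsilon e^{-\gamma t}$. Integrating (9) then gives $B\le CL(\varepsilon+GB)$. The induction of Subsection D closes when $\varepsilon\le cL^{-2}$. ∎

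## V. Sharpness of the Exponent

We return to the linear predictor (10).

**Theorem 2.** *There are $\delta_0,C>0$ such that the following holds for all $L>L_0$, $0<\delta\le\delta_0$ and $\nu>0$. Some compatible data with*
$$
\|\Phi_0\|_1\le C\delta\,e^{-\sigma L/c_4}
$$
*generate a solution of (1), (10) on $[0,L/c_4]$ with $\|\Phi\|_0\le\nu$ and $\|v_x\|_0>\delta$.*

Define the small-signal gain
$$
\Gamma(L)=\lim_{\varepsilon\to0}\ \sup_{0<\|\Phi_0\|_1\le\varepsilon}\frac{\|v_x\|_{L^\infty((0,L)\times(0,\infty))}}{\|\Phi_0\|_1},
$$
where the data are compatible. Let $\mathcal R_\delta(L)$ be the supremum of all $\varepsilon$ such that compatible data of norm at most $\varepsilon$ always give a global solution with $|v_x|\le\delta$. Theorems 1 and 2 immediately imply the following.

**Corollary 1.** *For $L>L_0$ and $0<\delta\le\delta_0$,*
$$
c\,e^{\sigma L/c_4}\le\Gamma(L)\le Ce^{\sigma L/c_4},\qquad c\min(\delta,L^{-2})\le e^{\sigma L/c_4}\,\mathcal R_\delta(L)\le C\delta .
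$$

The proof of Theorem 2 has three parts. We first study a model equation for a short ripple that is displaced by a prescribed amount $S(t)$. We then build a long wave that causes this displacement. Finally we show that the closed loop follows the model equation.

Put $T=L/c_4-D>0$, $x_0=L-c_4D/2$ and $\Lambda(t)=(x_0-c_4t,t)$. For $0\le t\le T$, this line stays away from both ends of the road.

### A. The ripple equation

With $k_1=k\tau(1+c_4/c_1)$, consider on $\mathbb R\times[0,T]$ the equation
$$
H_t+(S'(t)+k_1\hat H)H_\theta=-k\hat H,\qquad k\hat H=k\,m*H-g'(t)H(\theta,0).\tag{26}
$$
The convolution is in $t$. Its linear part is
$$
Y_t+S'(t)Y_\theta=-k\,m*Y+g'(t)H_0(\theta),\qquad Y(\cdot,0)=H_0.\tag{27}
$$

For $S=0$ the solution is $e^{-kt}H_0$. The next lemma shows that a suitable displacement removes most of the cancellation behind this decay.

**Lemma 4.** *There are $S\in C_c^\infty(0,T)$ and $H_0\in C_c^\infty(\mathbb R)$, with $\|H_0\|_0=1$ and $\|H_0'\|_0\le3$, such that*
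$$
Y(0,T)-Y(\tfrac12,T)\ge\tfrac12M(T).
$$

*Proof.* The function $\tilde Y(\theta,t)=Y(\theta+S(t),t)$ satisfies
$$
\begin{aligned}
\tilde Y(\theta,t)={}&H_0(\theta)+\int_0^tg'(u)H_0(\theta+S(u))\,du\\
&-k\int_0^t\!\int_{[D,u]}\tilde Y\big(\theta+S(u)-S(u-r),u-r\big)\,m(dr)\,du .
\end{aligned}
$$
Each substitution of this identity into itself moves back in time by at least $D$, so the iteration terminates. Since $S(T)=0$, it gives
$$
Y(\theta,T)=\int H_0\big(\theta+\Delta_S(\mathbf u)\big)\,\kappa(d\mathbf u),\qquad \Delta_S(\mathbf u)=\sum_j(-1)^{j-1}S(u_j).\tag{28}
$$

Here $\mathbf u$ ranges over the *paths* $T>u_1>\dots>u_n>0$ with $0\le n\le 2T/D+1$. The signed measure $\kappa$ is a product of the following weights:

- each pair $(u_{2j-1},u_{2j})=(u,u-r)$ has weight $-k\,m(dr)\,du$;
- a final unpaired time $u$ has weight $g'(u)\,du$;
- the empty path has mass one.

The measure $\kappa$ is finite and does not depend on $S$. Under $|\kappa|$, each $u_j$ has an absolutely continuous distribution. The total variation of $\kappa$ on paths of even length is the iteration series for $M(T)$. Hence $\|\kappa\|\ge M(T)$.

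Split $(0,T)$ into $2^J$ equal cells, and let $S_J=3^j$ on the $j$th cell. Then $\Delta_{S_J}$ takes finitely many values, all integers. Partition the paths into classes according to their length and the cells containing their times. Call a class *good* if these cells are all different.

On a good class, $\Delta_{S_J}$ is a sum of distinct powers of $3$ with signs $\pm1$. Balanced ternary expansions are unique, so different good classes give different values. If $\mathcal B_J$ is the union of the other classes, it follows that
$$
\sum_{i\in\mathbb Z}|\kappa(\Delta_{S_J}=i)|\ \ge\sum_{\text{classes }E}|\kappa(E)|-2|\kappa|(\mathcal B_J).
$$
The partitions are nested and their diameters tend to zero, so the sum on the right tends to $\|\kappa\|$. The sets $\mathcal B_J$ decrease to the empty set. We may therefore fix $J$ so that the left side is at least $\frac34M(T)$.

Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$, $\chi(0)=1$ and $|\chi'|\le3$. Set
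$$
H_0(\theta)=\sum_i\operatorname{sgn}\kappa(\Delta_{S_J}=i)\;\chi(\theta-i).
$$
With $S_J$ in place of $S$, the integral in (28) is at least $\frac34M(T)$ at $\theta=0$ and vanishes at $\theta=\frac12$.

Finally, approximate $S_J$ pointwise, away from the cell endpoints, by functions in $C_c^\infty(0,T)$. Dominated convergence in (28) gives the claim. ∎

We fix this pair $S,H_0$.

**Lemma 5.** *There are $\eta_0,c_0>0$, independent of $T$, $S$ and $H_0$, with the following property. Let $H$ be a bounded Lipschitz solution of (26) with $H(\cdot,0)=\varepsilon H_0$, where $0<\eta:=\varepsilon e^{\sigma T}\le\eta_0$. Then*
$$
H(0,T)-H(\tfrac12,T)\ge c_0\eta .
$$

*Proof.* Let $\pi(t)=\sup_{t'\le t}\|H(\cdot,t')\|_1$, so that $\pi\ge\varepsilon$. Then
$$
\|\hat H(\cdot,t)\|_1\le(|m|*\pi)(t)+C\varepsilon\le C\pi(t).
$$
We integrate (26) and its $\theta$-derivative along characteristics. The term $S'$ does not depend on $\theta$, so it does not enter the estimate:
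$$
\pi(t)\le4\varepsilon+\int_0^t\big[k|m|*\pi+C\varepsilon+C\pi^2\big]\,dr.
$$
Lemma 3(ii) gives
$$
\pi(t)\le C_1\varepsilon e^{\sigma t}+C\int_0^te^{\sigma(t-r)}\pi(r)^2\,dr.
$$
The right side is continuous in $t$. For small $\eta_0$, a continuity argument therefore yields $\pi(t)\le2C_1\varepsilon e^{\sigma t}$ on $[0,T]$.

The difference $E=H-\varepsilon Y$ vanishes at $t=0$ and solves
$$
E_t+S'E_\theta=-k\,m*E-k_1\hat HH_\theta .
$$
Lemma 3(ii) now gives $\|E(\cdot,T)\|_0\le C\eta^2$. By Lemmas 4 and 3(iii), the increment of $H$ is at least $c\eta-C\eta^2$. Decreasing $\eta_0$ proves the claim. ∎

### B. A long wave that produces the displacement

Put $\Omega=-(c_1/c_4)S'$, extended by zero.

**Lemma 6.** *There is a smooth initial state $X_0^\circ=(w_0^\circ,v_0^\circ)$ that satisfies the inlet relation and vanishes near $x_0$, and whose solution $X^\circ$ of (11) obeys $w^\circ(\Lambda(t))=\Omega(t)$ for $0\le t\le T$.*

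*Proof.* For $x+c_4t\le x_0$ we have $v^\circ=e^{-kt}v_0^\circ(x+c_4t)$. The characteristic of $\partial_+$ that leaves the inlet at time $\xi/c_4$ meets the line $x+c_4t=y$ at time
$$
t(\xi,y)=\frac{\xi}{c_4}+\frac{y-\xi}{c_1+c_4}.
$$
On these characteristics, with $0\le\xi\le x_0$, the requirement reads
$$
\Omega(t(\xi,x_0))=-\frac{c_4}{c_1}e^{-k\xi/c_4}v_0^\circ(\xi)-\frac k{c_1+c_4}\int_\xi^{x_0}e^{-kt(\xi,y)}v_0^\circ(y)\,dy.
$$
This is a Volterra equation of the second kind with smooth data. Its left side vanishes near $\xi=x_0$, because $T<x_0/c_4$. Its solution $v_0^\circ$ is therefore smooth and vanishes near $x_0$.

Define $w_0^\circ$ on $[0,x_0]$ by integrating $\partial_+w^\circ=-kv^\circ$ backward from the values $\Omega$ on $\Lambda$. This function is also smooth and vanishes near $x_0$. Extend both functions by zero to $[0,L]$. The case $\xi=0$ of the Volterra equation is the inlet relation. ∎

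### C. Proof of Theorem 2

Let $\delta_0=c_0\eta_0$ and $\varepsilon=(\delta/c_0)e^{-\sigma T}$. For small $\mu>0$, take
$$
X_0(x)=\mu X_0^\circ(x)+\Big(0,\ \mu\varepsilon H_0\Big(\frac{x-x_0}\mu\Big)\Big).
$$
On $[0,D]$, let $\hat X$ be the solution of (11) that starts from $X_0$, and set $U_0=\hat w/\tau-k\hat v$. Then $\hat X$ solves the linear model with input $U_0$, so the data are compatible. For small $\mu$,
$$
\|\Phi_0\|_1\le C\|X_0\|_1\le4C\varepsilon .
$$
This is the bound on the data claimed in the theorem.

From now on, constants in $O(\cdot)$ may depend on everything except $\mu$. By Lemma 1, the solution exists on $[0,L/c_4]$ for small $\mu$, with $\|\Phi\|_0=O(\mu)$ and $\|\Phi\|_1=O(1)$. In particular $\|\Phi\|_0\le\nu$.

*Step 1: the solution upstream of the ripple.* Let $\Phi^\flat$ be the solution built in the same way from $\mu X_0^\circ$ alone. Lemma 1 gives $\|\Phi^\flat\|_1=O(\mu)$.

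By (5) and (6), $X^\flat=\mu X^\circ+O(\mu^2)$ on $[0,D]$. By (12), $X^\flat$ solves (11) with errors $O(\mu^2)$ afterwards. Hence $X^\flat$ and all its predictions equal $\mu X^\circ+O(\mu^2)$.

Now apply the last part of Lemma 1 with $b=c_4+O(\mu)$. For some constant $C_2$, the two solutions and their predictions agree on the set $\{x+c_4t\le x_0-C_2\mu,\ t\le T\}$.

*Step 2: the coefficients near $\Lambda$.* Fix $N$ and consider the strip $|x+c_4t-x_0|\le N\mu$, $0\le t\le T$.

Each of $w$, $\hat w$ and $W^t$ has $\partial_+$-derivative $O(\mu)$. From a point of the strip, follow the characteristic of $\partial_+$ backward. Within a time $O(\mu)$ it reaches either the set of Step 1 or the initial time of the function in question. At that initial time we have $w=\hat w=\mu w_0^\circ$ for the first two functions, and $W^t=w$ for the third.

By Lemma 6, all three functions therefore equal $\mu\Omega+O(\mu^2)$ in the strip. Substituting in (3), we find there
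$$
f=-k\hat v+O(\mu^2),\qquad \lambda+c_4=\mu S'(t)+k_1\hat v+O(\mu^2).\tag{29}
$$

*Step 3: the limit $\mu\to0$.* Define
$$
(H^\mu,\hat H^\mu)(\theta,t)=\mu^{-1}(v,\hat v)(x_0-c_4t+\mu\theta,\,t).
$$
Their $\theta$-derivatives are $v_x$ and $\hat v_x$. Their $t$-derivatives are $\mu^{-1}\partial_-v$ and $\mu^{-1}\partial_-\hat v$. By Lemma 2, and by the explicit form of $\hat v$ on $[0,D]$, both functions are bounded and Lipschitz uniformly in $\mu$.

For bounded $\theta$, (29) gives
$$
H^\mu_t+(S'+k_1\hat H^\mu)H^\mu_\theta=-k\hat H^\mu+O(\mu).
$$
We also have
$$
\hat H^\mu(\theta,t)+k\int_0^{\min(t,D)}\hat H^\mu(\theta,t-r)\,dr=H^\mu\big(\theta,\max(t-D,0)\big)+O(\mu).
$$
For $t\le D$ this holds because $\hat H^\mu=\varepsilon e^{-kt}H_0$. For $t\ge D$ it follows from Step 2 and (20), which is valid from time $D$ by our choice of $U_0$.

A subsequence converges locally uniformly to a bounded Lipschitz pair $(H,\hat H)$, and the derivatives converge weakly-$*$. We can thus pass to the limit in both equations.

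By Lemma 3(i), the second limit equation is
$$
\hat H=m*H+\big(g(t)-g(t-D)\big)H(\cdot,0).
$$
In view of (14), $H$ solves (26) with initial value $\varepsilon H_0$. Lemma 5 gives $H(0,T)-H(\frac12,T)\ge\delta$.

For small $\mu$ in the subsequence, $v(\cdot,T)$ therefore has a difference quotient larger than $3\delta/2$ in absolute value. By continuity this persists at nearby times, so $\|v_x\|_0>\delta$. ∎

## VI. Numerical Example

The simulation in [1] uses $k=0.1\ {\rm s^{-1}}$, $D=4$ s, $c_4\approx3.6$ m/s and $L=1000$ m. Since $|g'(r)|=ke^{-kr}$ on $(0,D)$, equation (15) implies
$$
\sigma\ge ke^{-\sigma D}\Big(1+\frac{k\,(1-e^{-(k+\sigma)D})}{k+\sigma}\Big).
$$
At $\sigma=0.089$ the right side is about $0.0897$, so $\sigma>0.089\ {\rm s^{-1}}$. The factor $e^{\sigma L/c_4}$ thus grows more than tenfold per 100 m, and it exceeds $10^{10}$ on this road. We have not evaluated the constants that multiply it in Corollary 1.

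Neither a higher gain nor a shorter positive delay removes the effect. Equation (15) gives $\sigma e^{\sigma D}\ge k$, so $\sigma\to\infty$ as $k\to\infty$. The resolvent identity gives $\|g'\|_{L^1}\le kD/(1-kD)$ when $kD<1$, so $\sigma\to k$ as $D\to0$. For short delays, the worst-case growth rate is close to the damping rate that the design prescribes.

These results do not conflict with the simulations of [1]. The ripples of Theorem 2 have wavelength of order $\mu$, so a fixed 5 m grid does not resolve them as $\mu\to0$. They also have large second derivatives. The theorem concerns the worst case of the PDE model in the Lipschitz norm, and it makes no claim about smoother norms or individual vehicles.

## VII. Conclusion

Evaluated on speed and flow deviations, and under Assumption 1, the compensator of [1] stabilizes the nonlinear ARZ model locally in the Lipschitz norm. Its small-signal gain to the speed gradient is of exact order $e^{\sigma L/c_4}$, although the linearized gain is bounded in $L$. The cause is the use of the nominal wave speed in the predictor, and a nonlinear predictor restores a bounded gain.

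Two questions remain open. The bounds on $\mathcal R_\delta(L)$ differ by a factor of order $L^2$ for fixed $\delta$. Also, Theorem 2 exhibits a large transient but does not show that convergence fails, so the region of attraction may be larger than the ball of Theorem 1.

## Appendix A: The Gradient Equations

Use the Lagrangian coordinate $n$ defined by $dn=(dx-\breve v\,dt)/s$. The coordinate vector fields are $d_+$ and $\partial_n=s\partial_x$. System (1) reads
$$
d_+s=\breve v_n,\qquad d_+\breve v=a\breve v_n+f .
$$
Put $P=sv_x$ and $Q=s\zeta=P-as_n$. Differentiation in $n$, in the sense of distributions, gives
$$
\begin{gathered}
d_-P=a_nP+f_n,\qquad d_+Q=a_nP+f_n-\frac{d_+a}a(P-Q),\\
f_n=\frac{(s-l)a_n-Q}\tau .
\end{gathered}\tag{30}
$$

These are transport equations with Lipschitz speeds and bounded right sides. They therefore hold along almost every characteristic, and $P,Q$ have strong traces on the noncharacteristic boundaries. Differentiating the inlet condition in $t$, and comparing the outlet condition with the speed equation, gives
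$$
Q=(1-a/q)^2P+af/q^2\ \text{ at }x=0,\qquad P=0\ \text{ at }x=L.\tag{31}
$$
Returning to $v_x=P/s$ and $\zeta=Q/s$ yields (8) and (9).

## Appendix B: Proof of Lemma 1

We alternate between the plant and the controller on intervals of length $D$. Constants here may depend on $T$ and $N$, but not on $L$.

*The plant with a given input.* First let $a$ be smooth. In the variables $(\breve v,\lambda)$ the system is diagonal:
$$
d_-\breve v=f,\qquad d_+\lambda=f-s\,d_+a,\qquad s=(\breve v-\lambda)/a .
$$
At the inlet $\lambda=(1-a/q)\breve v$, and at the outlet $\breve v$ solves an ODE.

A local Lipschitz solution comes from the classical iteration along characteristics (cf. [14]). One freezes the speeds and right sides, solves for $\breve v$ from the outlet, and then solves for $\lambda$ from the inlet. For short times this map preserves a set of uniformly Lipschitz functions and contracts in the supremum norm.

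While the state stays near the equilibrium, (30)–(31) is linear in $(P,Q)$, with coefficients bounded in terms of $\|U\|_1$. Gronwall's inequality gives
$$
\|X_x\|_0\le C(\|X_0\|_1+\|U\|_1+\|X\|_0).
$$
Thus $|R|\le C|\Phi|$, and (6) gives $\|X\|_0\le C(\|X_0\|_0+\|U\|_0)$. For small $\nu$ the state stays in the admissible ball, so the solution exists on the whole interval. The time derivatives are bounded through (4).

These bounds involve only $\|U\|_1$. Mollifying $U$ and applying the Arzelà-Ascoli theorem therefore covers Lipschitz inputs.

For two solutions with the same input, let $e_1$ and $e_2$ be the differences of $\breve v$ and of $as-\breve v$. Along the characteristics of the first solution, $d_-e_1$ and $d_+e_2$ are $O(|e_1|+|e_2|)$. So is $\partial_te_1$ at the outlet, while $e_2=(a/q-1)e_1$ at the inlet. Gronwall's inequality gives uniqueness, both on the whole road and on each set $\{x+bt\le y\}$.

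*The controller.* Given $\Phi$ on one interval, (10) is a linear Volterra equation for $U$ on the next. By (6), successive approximations converge uniformly to a unique solution, which is bounded by $C\|\Phi\|_0$. Compatibility makes it continuous at the junction.

By (7) and Gronwall's inequality, the approximations are Lipschitz in $x$ with constant $C\|\Phi\|_1$. The limit is Lipschitz in $t$ with a constant of the same order, because starting the prediction $h$ later changes it by $O(h\|\Phi\|_1)$.

The linear model propagates upstream at speed $c_4\le b$, so uniqueness again holds on $\{x+bt\le y\}$. Finitely many such steps prove the lemma. ∎
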